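# A SHARP FACTOR OF TWO FOR BACKUP ALGORITHMS IN LONG-HORIZON DISCOUNTED DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks how much the method of successive approximations can be accelerated, in the worst case, by reordering the states, overrelaxation, policy evaluation and action elimination. Let the costs lie in $[0,1]$ and let $H=1/(1-\beta)$ tend to infinity. Let $p$ be the number of sweeps in which successive approximations guarantee an accuracy $\varepsilon$ with $H^{-O(1)}\le\varepsilon\le H/4$.

A Gauss-Seidel algorithm with random orderings is shown to reach this accuracy, with high probability, in $(1/2+o(1))p$ sweeps. This holds for every discounted semi-Markov decision process with $N=e^{o(H)}$ states.

The constant $1/2$ is best possible in a wide class of algorithms. These may visit the states in any adaptive order and have unlimited memory and computing power, but they extract at most $K/H^{10}$ bits per visit from the $K$ actions of a state. For each $\eta>0$ they need $(1/2-\eta)pN$ visits on processes with two successors per action, $K$ polynomial in $H$ and $N$ quasi-polynomial in $H$. With $N$ polynomial in $H$ and up to $\lceil H\rceil$ successors per action, they need $(1/4-\eta)pN$ visits. Corresponding bounds are proved for suboptimality tests and for sequential passes with limited memory. The lower bounds do not apply to algorithms that store or index the whole model.

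## 1. Introduction

Most iterative algorithms for discounted Markov decision processes are built from one operation, the backup. A backup examines the actions of one state and selects the best of them for a given vector of values. The method of successive approximations backs up every state once per sweep and reduces the error by the discount factor $\beta$. This is slow when $\beta$ is near one, and many remedies have been proposed:

- inexpensive evaluation steps between the sweeps [20];
- Gauss-Seidel iteration and overrelaxation [13];
- asynchronous orders of updating [5];
- tests which discard suboptimal actions [12, 15].

Ohno [19] has combined evaluation steps, a suboptimality test and the classical splittings into one family of convergent algorithms. He leaves open which member of the family is the most efficient, and he suggests that the ordering of the states be included in the comparison. The underlying question is how much all these devices together can achieve.

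Two kinds of gain are known in special cases. For consistently ordered linear systems, one Gauss-Seidel sweep is asymptotically worth two Jacobi sweeps [23]. For shortest paths, Yen [22] and Bannister and Eppstein [4] have saved constant factors by reordering, the latter by means of a random order.

The known lower bounds do not cover these devices. Goyal and Grand-Clément [10] and Lee and Ryu [14] have shown that the rate $\beta$ cannot be improved by methods that combine whole Bellman residuals linearly. Shihab [21] has obtained a bound for processors that communicate only along the transition graph. The hard examples in these papers are chains, which are solved by one policy evaluation or by one Gauss-Seidel sweep in the right order. Eppstein [9] and Atalig et al. [3] have bounded the number of edge relaxations in shortest path algorithms whose order is fixed or is guided by restricted comparisons. Assadi, Chen and Khanna [1] and Assadi et al. [2] allow arbitrary computation with limited memory, but they treat exact graph problems presented in an adversarial order.

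This paper answers the question for long horizons. Its main purposes are as follows:

1. to devise a Gauss-Seidel algorithm that gains the factor two on every semi-Markov decision process whose number of states is subexponential in the horizon;
2. to prove that no larger factor can be guaranteed by any algorithm that extracts only a small part of the model through its visits to the states.

The second statement allows the next state to be chosen adaptively, and it places no restriction on the computations. It covers the algorithms of [19] under every ordering and every choice of relaxation factors. It does not cover algorithms with free access to the whole model, such as the exact algorithms of Graur, Sidford and Tu [11].

The lower bound uses three earlier ideas. An algorithm is forced to search for the links of a hidden path one after another, as in [9]. A link is concealed in a coincidence between data stored at different places, as in [1]. The proof that later links remain unknown descends from the analysis of pointer chasing by Nisan and Wigderson [18]; see [6] for randomly ordered data. The main difficulty here is that a backup cannot amplify a difference of values. The difference must therefore survive many links, although each link has to be hidden at a single state.

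Section 2 states the problem and defines the class of algorithms. Section 3 gives the Gauss-Seidel algorithm and its analysis. Section 4 constructs processes with a hidden chain, and Section 5 proves the lower bound for them. Section 6 compares the two bounds.

## 2. Discounted Semi-Markov Decision Processes and Visiting Algorithms

The notation follows [19]. The states are $i\in I=\{1,\dots,N\}$ with $N\ge2$, and $K_i$ is the finite set of actions of state $i$. Action $k\in K_i$ has a cost $r_{ik}\in[0,1]$ and discounted transition probabilities $q_{ij}(k)\ge0$ with $\sum_jq_{ij}(k)\le\beta<1$. For a stationary policy $f$ put

$$(T(f)v)_i=r_{if_i}+\sum_jq_{ij}(f_i)v_j,\qquad Av=\min_fT(f)v .\tag{2.1}$$

Let $v(f)$ be the cost of $f$, let $v^*$ be the minimum cost, and let $e=(1,\dots,1)$. The following facts are standard [8].

**Lemma 1.** The unique fixed points of $T(f)$ and $A$ are $v(f)$ and $v^*$. If $T(f)v\le v$, then $v(f)\le v$. If $Av\le v$, then $v^*\le v$. If $Av\ge v$, then $v^*\ge v$.

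Put $H=1/(1-\beta)$, fix $0<\varepsilon\le H/4$, and define the real number $p$ by

$$\beta^p=2\varepsilon/H.\tag{2.2}$$

Since $0\le A^t(He)-v^*\le\beta^tHe$, successive approximations determine $v^*$ within $\varepsilon$ in $\lceil p\rceil$ sweeps, that is, in $\lceil p\rceil N$ backups.

Two problems will be considered. The *value problem* is to find $\hat v$ with $\max_i|\hat v_i-v_i^*|\le\varepsilon$. The *policy problem* is to find $f$ with $v(f)\le v^*+2\varepsilon e$.

Given bounds $\ell\le v^*\le u$, the suboptimality test discards action $k$ in state $i$ if

$$r_{ik}+\sum_jq_{ij}(k)\ell_j>u_i .\tag{2.3}$$

The test in Theorem 2 of [19] has this form.

For the lower bounds, suppose that each state has $K$ actions. A pair $(i,k)$ is called a *slot*, and its *content* is the cost and the transition probabilities of that action. There are $M=NK$ slots.

**Definition 1.** A *visiting algorithm* divides the slots, independently of their contents, into $B$ *blocks* of $M/B$ slots each. It then visits blocks one at a time.

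- A visit produces a *reply*. This is an arbitrary function of the contents of the visited block, the earlier replies and the random bits of the algorithm.
- The next block and the final output are arbitrary functions of the replies and the random bits.

The sequence of replies is the *transcript*. The algorithm has *resources* $(W,C)$ if it makes at most $W$ visits and, for each value of its random bits, has at most $2^C$ possible transcripts. It is a *backup algorithm* if the blocks are the states, so that $B=N$.

For example, $W$ replies of $c$ bits each give $C=Wc$.

**Remark 1.** An ordinary backup is a visit whose reply is the name and the content of a minimizing action. The same is true of the Jacobi, Gauss-Seidel and overrelaxed backups of [19]. Everything computed from returned actions is free of charge. This includes partial and exact policy evaluation, extrapolation, and the exact solution of the process restricted to all actions returned so far. The actions discarded at a state are determined by its contents and the transcript, so recording them is free as well.

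Some bound on $C$ is necessary, because $N$ unrestricted replies copy the whole model. The bound imposed below excludes, for instance, the complete predecessor lists used in prioritized sweeping [17].

## 3. Gauss-Seidel Algorithm with Random Orderings

As in [19], remove the transitions from a state to itself by putting

$$\hat r_{ik}=\frac{r_{ik}}{1-q_{ii}(k)},\qquad \hat q_{ij}(k)=\frac{q_{ij}(k)}{1-q_{ii}(k)}\quad(j\ne i),\qquad \hat q_{ii}(k)=0 .$$

This leaves every $v(f)$ unchanged, and $\sum_j\hat q_{ij}(k)\le\beta$. Let $\hat T(f)$ and $\hat A$ be the corresponding operators.

**Algorithm R:**

*Step 1:* Choose $0<\eta\le1/4$. Set $L=\lceil1/\eta\rceil$, $D=\lceil(1+2\eta)p/(2L)\rceil$ and $v=He$. Perform Steps 2 and 3, which form an *epoch*, $D$ times independently.

*Step 2:* Draw a uniformly random ordering of the states. Independently draw an integer $\Lambda$ with $\Pr(\Lambda\ge j+1)=(1-1/L)^j$ for $j=0,1,\dots$.

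*Step 3:* Make $\Lambda$ sweeps in that ordering. At state $i$, replace $v_i$ by $(\hat Av)_i$ and set $f_i$ to a minimizing action.

*Step 4:* Return $f$ and $\hat v=v-\varepsilon e$.

**Theorem 1.** Suppose that $\ln(1/\beta)\le\eta^2/3$. With probability at least

$$1-N\exp(-\eta^3p/5)-5/(\eta^3p),$$

Algorithm R stops within $(1/2+2\eta)p$ sweeps and solves both the value problem and the policy problem.

**Proof:** Assume $\eta^3p>5$, since otherwise nothing is asserted. Note that $L\le5/(4\eta)$.

The inequality $\hat Av\le v$ holds initially and is preserved by every update. Hence $v$ decreases and stays above $v^*$. Because the components only decrease after $f_i$ is chosen, the final $f$ and $v$ satisfy $\hat T(f)v\le v$. Thus $v^*\le v(f)\le v$, and it suffices to show that $d=v-v^*\le2\varepsilon e$ at the end.

Let $f^*$ be optimal. Choose a stochastic matrix $P$ with zero diagonal such that $\hat q_{ij}(f_i^*)\le\beta P_{ij}$. An update at $i$ makes $d_i$ at most $\beta\sum_jP_{ij}d_j$.

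For a path $\omega=(i_0,i_1,\dots)$, let $U(\omega)$ be the largest $\nu$ such that $i_{\nu-1},\dots,i_1,i_0$ is a subsequence of the list of updated states. Then

$$d_i\le H\,\mathrm E_\omega\,\beta^{U(\omega)},\tag{3.1}$$

where $\omega$ is the Markov chain $P$ started at $i$. This follows by induction on the number of updates. An update at another state changes neither side. After an update at $i$, the new value of $U(i,i_1,\dots)$ is one plus the old value of $U(i_1,i_2,\dots)$.

Now fix a path whose consecutive states are distinct. Compute $U$ by matching $i_0,i_1,\dots$ greedily, backwards in time. Condition on the epochs later than a given one, and suppose that they have matched $\nu$ states. Let $Z$ be the number of further states matched in the given epoch.

Let $a_j$ count the indices $h\in\{\nu,\dots,\nu+j-1\}$ for which $i_{h+1}$ comes after $i_h$ in the ordering of this epoch. Then $Z\ge j+1$ exactly when $\Lambda\ge a_j+1$. Moreover $\mathrm E\,a_j=j/2$, even if the path repeats states. By Jensen's inequality,

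$$\Pr(Z\ge j+1)=\mathrm E(1-1/L)^{a_j}\ge\rho^j,\qquad \rho=(1-1/L)^{1/2}.$$

Thus $Z$ stochastically dominates a geometric variable. Since $1/(1-\rho)=L(1+\rho)\ge2L-1$, for every $x>0$,

$$\mathrm E\exp(-xZ)\le\Big(1+\frac{\exp(x)-1}{1-\rho}\Big)^{-1}\le\frac1{1+(2L-1)x}.$$

Applying this to all the epochs gives

$$\mathrm E\exp(-xU(\omega))\le(1+(2L-1)x)^{-D}.\tag{3.2}$$

Take $x=\eta/(2L)$. Then $x\ge2\eta^2/5\ge\ln(1/\beta)$ and $(2L-1)x\le\eta$. From $\ln(1+y)\ge y(1-y/2)$ it follows that

$$D\ln(1+(2L-1)x)\ge(1+2\eta)(1-\eta/2)^2xp\ge(1+\eta/2)xp .$$

Put $\mu=x/\ln(1/\beta)\ge1$. By (3.1), Jensen's inequality and (3.2),

$$\mathrm E(d_i/H)^\mu\le\exp(-(1+\eta/2)xp).$$

Since $(2\varepsilon/H)^\mu=\exp(-xp)$, Markov's inequality gives

$$\Pr(d_i>2\varepsilon)\le\exp(-\eta xp/2)\le\exp(-\eta^3p/5).$$

Summing over $i$ gives the first error term.

The total number of sweeps has mean $DL\le(1/2+\eta)p+L$. Here $L\le\eta p/2$, so the mean is at most $(1/2+3\eta/2)p\le p$. The variance is at most $DL^2\le Lp$. By Chebyshev's inequality, the number of sweeps exceeds $(1/2+2\eta)p$ with probability at most $4L/(\eta^2p)\le5/(\eta^3p)$. ∎

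**Remark 2.** The two simpler ways of randomizing lose part of the gain. If one random ordering is kept for ever, then with probability $1/2$ it advances only $3/2$ transitions per sweep along a deterministic cycle of three states. If a new ordering is drawn for each sweep, the mean advance along a long chain is $\sum_{j\ge1}1/j!<1.72$ transitions per sweep.

## 4. Decision Processes with a Hidden Chain

Fix $0<\eta\le1/4$, $0<\theta\le1$ and an integer $s\ge1$ such that $\lambda=\max\{1-\theta,\theta/s\}<1$. Define

$$n=\Big\lfloor\frac{p-1}{1+\theta}\Big\rfloor,\quad S=(n+1)(s+1),\quad J=\Big\lceil\frac{\ln(H^3/(2\varepsilon))}{\ln(1/\lambda)}\Big\rceil,\quad \Delta=\frac{6Ks}{\eta}.\tag{4.1}$$

It is assumed in this section and the next that

$$n\ge2\eta^{-2}\ln(2/\eta),\qquad K\ge S,\qquad \Delta^{4J+7}\le N\le2^K.\tag{4.2}$$

There are $N_2=\lceil\eta N\rceil$ *relay states* and $N_1=N-N_2\ge(1-2\eta)N$ *main states*. Their slots are called relay slots and main slots. Every transition is discounted by $\beta$. The actions are of three kinds.

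- The content of a relay slot is a main state $x$. The action costs 1 and moves to $x$.
- The usual content of a main slot is a tuple $(x,y_1,\dots,y_s)$ of one main state and $s$ relay states. The action costs 1. It moves to $x$ with probability $1-\theta$ and to each $y_c$ with probability $\theta/s$.
- A main slot may instead contain the *free action*, which costs 0 and stays at the same state.

Denote the class of all such processes by $\mathcal P(N,K,\theta,s)$. For a slot $a$, let $\Omega_a$ be the set of its possible contents other than the free action.

Random processes $\mathcal D_0,\dots,\mathcal D_{n+1}$ are defined as follows. In $\mathcal D_0$, each slot $a$ has an independent uniform content in $\Omega_a$, called its *original content*.

For each *step* $t=0,\dots,n$, choose a main slot $a_t$ and relay slots $a_{t1},\dots,a_{ts}$. All these choices are uniform, and they are independent of each other and of $\mathcal D_0$. Let $Y$ be the list of the $S$ chosen slots. Let $x_t$ and $y_{t1},\dots,y_{ts}$ be the states to which the slots of step $t$ belong.

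The process $\mathcal D_{t+1}$ is obtained from $\mathcal D_t$ by overwriting the slots of step $t$:

- $a_0$ receives the free action, and for $t\ge1$, $a_t$ receives $z_t=(x_{t-1},y_{t-1,1},\dots,y_{t-1,s})$;
- each $a_{tc}$ receives $x_t$.

Thus every outcome of the action in $a_t$ leads to $x_{t-1}$, either at once or through a relay. This coincidence cannot be seen at $x_t$ itself. The next two lemmas show that no comparable coincidence occurs by chance.

Form the directed graph with an arc from each state to every entry of the original content of each of its slots, counting multiplicities. Let $X$ be the set of states of the slots in $Y$. Let $V$ be the set of states from which $X$ can be reached by at most $2J+1$ arcs.

**Lemma 2.** With probability at least $1-\eta$, the following all hold:

(i) no original content has two entries in $V$;

(ii) no original content at a state of $X$ has an entry in $V$;

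(iii) the $S$ chosen slots belong to distinct states.

**Proof:** The in-degree of a state is a sum of independent indicators with mean at most $Ks/\eta=\Delta/6$. By the Chernoff bound [16, Theorem 4.4], it exceeds $\Delta$ with probability at most $2^{-\Delta}$. Hence all in-degrees are at most $\Delta$, except with probability at most $2^{K-\Delta}\le1/\Delta$.

Fix $Y$ and a slot $a$ of a state $i$. Delete the arcs of $a$, and let $V_a$ be the set of states from which $X\cup\{i\}$ can then be reached by at most $2J+1$ arcs. A path to $X$ either avoids the arcs of $a$ or reaches $i$ before using one of them. Therefore $V\subset V_a$.

The set $V_a$ is independent of the original content of $a$. If the in-degrees after the deletion are at most $\Delta$, then

$$|V_a|\le2(S+1)\Delta^{2J+1}\le\Gamma,\qquad\text{where }\Gamma=\Delta^{2J+2}.$$

The entries of $a$ are independent, and each is uniform on at least $\eta N$ states. Consequently the probabilities that (i), (ii) or (iii) fails while the degree bound holds are at most

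$$NKs^2\Big(\frac{\Gamma}{\eta N}\Big)^2,\qquad \frac{SK(s+1)\Gamma}{\eta N},\qquad \frac{S^2}{\eta N},$$

respectively. Each is at most $\Delta^2\Gamma^2/N\le1/\Delta$. The total probability of failure is at most $4/\Delta<\eta$. ∎

Put $\zeta=\beta H\lambda^J$. By (2.2) and (4.1), $\zeta\le(1-\beta)\beta^p$. Hence $\beta^{p-1}-\zeta-\beta^p\ge\beta^{p-1}(1-\beta)^2>0$, and so

$$H(\beta^{p-1}-\zeta)>2\varepsilon .\tag{4.3}$$

**Lemma 3.** Suppose that the conclusions of Lemma 2 hold.

(i) In $\mathcal D_n$, $v^*_{x_n}\ge H(1-\zeta)$.

(ii) In $\mathcal D_{n+1}$, $v^*_{x_n}\le H(1-\beta^{p-1})$. Every policy $f$ that does not use $a_n$ has $v(f)_{x_n}\ge H(1-\zeta)$.

**Proof:** Put $w=e-v^*/H$. This vector is the fixed point of

$$w_i=\max_k\Big\{(1-\beta)(1-r_{ik})+\sum_jq_{ij}(k)w_j\Big\}.\tag{4.4}$$

In $\mathcal D_{n+1}$, $w_{x_0}=1$ and $w_{y_{tc}}\ge\beta w_{x_t}$. Therefore

$$w_{x_t}\ge\beta(1-\theta+\theta\beta)w_{x_{t-1}}\ge\beta^{1+\theta}w_{x_{t-1}}.$$

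This gives $w_{x_n}\ge\beta^{p-1}$, which is the first assertion of (ii).

Next, an upper bound for $w$ is constructed that is valid in both processes. Let $h(i)$ be the least number of main states on a path of the graph from $i$ to $X$, not counting the last state. Put $h=0$ on $X$, and $h(i)=\infty$ if there is no such path. A relay state is always followed by a main state, so $h(i)\le J$ implies $i\in V$. Define

$$g_i=\zeta+\lambda^{h(i)}\quad\text{if }h(i)\le J,\qquad g_i=\zeta\quad\text{otherwise}.$$

The right side of (4.4), evaluated at $g$, is at most $g_i$. There are four cases.

- If $i\in X$, then $g_i=1+\zeta=\max_jg_j$, and the claim holds for any action. All overwritten slots belong to this case.
- If $i\notin X$ is a relay state, each successor $j$ has $h(j)\ge h(i)$, so $g_j\le g_i$.
- If $i\notin X$ is a main state with $h(i)\le J$, each action has at most one entry in $V$. That entry $j$ has probability at most $\lambda$, and $h(j)\ge h(i)-1$. The mean of $g$ is therefore at most $\zeta+\lambda^{h(i)}$.
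- If $i$ is a main state with $h(i)>J$, every successor has $h\ge J$, and $\beta(\zeta+\lambda^J)=\zeta$.

Lemma 1, applied to $H(e-g)$, now gives $w\le g$. In particular $w\le\zeta$ outside $V$.

By Lemma 2(ii), every original action at $x_n$ contributes at most $\zeta$ to the maximum in (4.4). Equivalently, its cost followed by optimal decisions is at least $H(1-\zeta)$. By Lemma 2(iii), all actions at $x_n$ are original in $\mathcal D_n$, and all but $a_n$ are original in $\mathcal D_{n+1}$. This proves the remaining assertions. ∎

## 5. Lower Bounds for Visiting Algorithms

Consider a visiting algorithm on $\mathcal P(N,K,\theta,s)$ whose number of blocks and resources satisfy

$$B\ge S^2/\eta^2,\qquad C\le\eta^3M/S^4,\qquad W\le(1-3\eta)nB/2 .\tag{5.1}$$

Fix its random bits, and add empty visits so that it makes exactly $W$ visits. Let $\Pi_\nu$ be the transcript of the first $\nu$ visits. Write $\mathrm P_t$ and $\mathrm E_t$ for probability and expectation when the algorithm is run on $\mathcal D_t$. The whole list $Y$ is defined under each $\mathrm P_t$. Under $\mathrm P_t$, the slots of steps $t,\dots,n$ are independent of the transcript and of the earlier slots.

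The processes that produce a given $\Pi_\nu$ form a product set $\prod_bF_b(\Pi_\nu)$. Here $F_b(\Pi_\nu)$ consists of the contents of block $b$ that agree with the replies made at $b$. It changes only when $b$ is visited.

Given $Y$, the blocks of $\mathcal D_t$ are independent. Call a block *clean* in $\mathcal D_t$ if it contains no slot of steps $0,\dots,t-1$. Given $Y$ and $\Pi_\nu$, a clean block has its original distribution conditioned on $F_b(\Pi_\nu)$.

For a slot $a$ in block $b$ and $z\in\Omega_a$, define

$$R_a(z,\nu)=|\Omega_a|\cdot\Pr\big(a\text{ has content }z\mid F_b(\Pi_\nu)\big),\tag{5.2}$$

where the probability refers to the original distribution of block $b$. Write $y_+=\max\{y,0\}$ and $\delta=\eta/S^2$.

**Lemma 4.** Let $a$ be one of the slots of steps $t,\dots,n$. Let $z$ be a function of these slots that is uniform on $\Omega_a$ and independent of $a$. Let $\sigma\le W$ be, for each fixed $Y$, a stopping time of the transcript. Then

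$$\mathrm E_t\big[\mathbf 1\{a\text{ lies in a clean block}\}\,(1-R_a(z,\sigma))_+\big]\le\delta .$$

**Proof:** Fix $Y$ such that the block of $a$ is clean. Then $R_a(z,\nu)$ is a constant multiple of the conditional probability of a fixed event, so it is a martingale in $\nu$. Hence $(1-R_a(z,\nu))_+$ is a submartingale, and it suffices to treat $\sigma=W$.

Now condition only on the slots of steps $0,\dots,t-1$. Then $(a,z)$ is independent of $\Pi_W$. The average of $(1-R_a(z,W))_+$ over $z$ is the total variation distance between the conditional distribution of the content of $a$ and the uniform distribution. By Pinsker's inequality [7], it is at most $(\kappa_a/2)^{1/2}$, where $\kappa_a$ is the corresponding relative entropy.

The original contents are independent. For a clean block $b$, subadditivity of entropy therefore gives

$$\sum_{a\in b}\kappa_a\le-\ln\Pr(F_b(\Pi_W)).$$

The probability of the transcript is the product of the probabilities of the sets $F_b$ over all blocks. Hence the sum of $\kappa_a$ over all clean blocks is at most $-\ln\Pr(\Pi_W)$. The expectation of this is the entropy of the transcript, which is at most $C\ln2$.

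The slot $a$ is uniform on at least $\eta M$ slots. By Jensen's inequality, the expectation in the lemma is at most $(C/(\eta M))^{1/2}\le\delta$. ∎

**Lemma 5.** For $t=n-1$ and $t=n$, the distributions of $(Y,\Pi_W)$ under $\mathrm P_t$ and $\mathrm P_{t+1}$ differ by at most $2\eta$ in total variation.

**Proof:** Put $\tau_{-1}=0$. For $0\le t\le n$, let $\tau_t$ be the first visit after $\tau_{t-1}$ to the block of $a_t$, with $\tau_t=\infty$ if there is none. Put $\sigma_t=\min\{\tau_t-1,W\}$.

The next block is determined by the replies so far, so $\sigma_t$ is a stopping time for fixed $Y$. The pair $(Y,\Pi_{\sigma_t})$ determines $\tau_t$.

Let $G_t$ be the event that the slots of steps $0,\dots,t$ lie in distinct blocks. A chosen slot falls into a given block with probability at most $1/(\eta B)$. Hence

$$\Pr(G_t\text{ fails})\le S^2/(2\eta B)\le\eta/2 .\tag{5.3}$$

*(a) The transcript before $\tau_t$ hardly depends on step $t$.* For fixed $Y$, take the total variation distance between the distributions of $\Pi_{\sigma_t}$ under $\mathrm P_t$ and $\mathrm P_{t+1}$. Let $c_t$ be the expectation over $Y$ of this distance multiplied by $\mathbf 1_{G_t}$. It will be shown that

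$$c_t\le(t+1)(s+1)\delta .\tag{5.4}$$

Let $t\ge1$ and $Y\in G_t$. The distribution of $\mathcal D_{t+1}$ is that of $\mathcal D_t$ conditioned on the contents of $s+1$ slots, which lie in distinct clean blocks. By the product structure and Bayes' rule, the likelihood ratio of $\Pi_{\sigma_t}$ is

$$R_{a_t}(z_t,\sigma_t)\prod_{c=1}^sR_{a_{tc}}(x_t,\sigma_t).$$

The block of $a_t$ is not visited at any time $\nu$ with $\sigma_{t-1}<\nu\le\sigma_t$. The first factor therefore equals $R_{a_t}(z_t,\sigma_{t-1})$.

Total variation is the expectation of $(1-\text{likelihood ratio})_+$. For nonnegative numbers $R_j$, one has $(1-\prod_jR_j)_+\le\sum_j(1-R_j)_+$. Therefore

$$c_t\le\mathrm E_t\big[\mathbf 1_{G_t}(1-R_{a_t}(z_t,\sigma_{t-1}))_+\big]+\sum_{c=1}^s\mathrm E_t\big[\mathbf 1_{G_t}(1-R_{a_{tc}}(x_t,\sigma_t))_+\big].$$

Each term of the sum is at most $\delta$ by Lemma 4.

The first integrand is a function of $(Y,\Pi_{\sigma_{t-1}})$ with values in $[0,1]$, and it vanishes outside $G_{t-1}$. Replacing $\mathrm E_t$ by $\mathrm E_{t-1}$ thus changes its expectation by at most $c_{t-1}$. The tuple $z_t$ is determined by the slots of step $t-1$, and it is uniform and independent of $a_t$. Lemma 4, applied under $\mathrm P_{t-1}$, bounds the new expectation by $\delta$. Hence $c_t\le c_{t-1}+(s+1)\delta$.

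For $t=0$, the block of $a_0$ is not visited up to time $\sigma_0$, and its factor in the likelihood ratio is 1. Thus $c_0\le s\delta$, and (5.4) follows. In particular,

$$c_0+\dots+c_n\le S^2\delta=\eta .\tag{5.5}$$

*(b) Each step takes about $B/2$ visits.* Put $B'=BN_1/N\ge(1-2\eta)B$. Let $\xi_0,\xi_1,\dots$ be auxiliary independent variables, uniform on $[0,B']$.

Under $\mathrm P_t$, the slot $a_t$ is independent of the transcript and of the earlier slots. It falls into any given block with probability at most $1/B'$. For real $y\le W$, the conditional probability of $\tau_t\le y$ is therefore at most $\Pr(\xi_t\le y-\tau_{t-1})$.

Put $\phi_t(y)=\mathrm P_t(G_t,\ \tau_t\le y)$. Then $\phi_0(y)\le\Pr(\xi_0\le y)$, and for $t\ge1$,

$$\phi_t(y)\le\mathrm E_{\xi_t}\mathrm P_t(G_{t-1},\ \tau_{t-1}\le y-\xi_t)\le\mathrm E_{\xi_t}\phi_{t-1}(y-\xi_t)+c_{t-1}.$$

By induction,

$$\phi_t(W)\le\Pr(\xi_0+\dots+\xi_t\le W)+c_0+\dots+c_{t-1}.\tag{5.6}$$

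If $t\ge n-1$, the sum has at least $n$ terms, while $W\le(1-\eta)nB'/2$. By Hoeffding's inequality and (4.2), the probability in (5.6) is then at most $\exp(-\eta^2n/2)\le\eta/2$.

*(c) Conclusion.* Let $t\in\{n-1,n\}$, and let $\Phi$ be an event determined by $(Y,\Pi_W)$. When $\tau_t=\infty$, one has $\Pi_W=\Pi_{\sigma_t}$. Hence

$$\mathrm P_t(\Phi)\le\mathrm P_{t+1}(\Phi)+c_t+\phi_t(W)+\Pr(G_t\text{ fails}).$$

By (5.3), (5.5) and (5.6), the last three terms total at most $2\eta$. ∎

**Theorem 2.** Assume (4.2). For every randomized visiting algorithm on $\mathcal P(N,K,\theta,s)$ that satisfies (5.1), the following hold.

(i) On some process of the class, it solves the value problem with probability at most $1/2+2\eta$.

(ii) On some process of the class, it solves the policy problem with probability at most $3\eta+1/K$.

(iii) Suppose that it returns bounds $\ell\le v^*\le u$ that are valid in every run on every process of the class. Then on some process of the class, the expected fraction of actions discarded by (2.3) is at most $9\eta$.

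**Proof:** The inequalities below hold for each value of the random bits. Averaging over these bits and then choosing a process gives the assertions.

(i) Let $\Phi$ be the event $\hat v_{x_n}<H(1-\zeta)-\varepsilon$. Suppose that the conclusions of Lemma 2 hold. By Lemma 3 and (4.3), a correct answer on $\mathcal D_n$ excludes $\Phi$, and a correct answer on $\mathcal D_{n+1}$ implies $\Phi$. By Lemmas 2 and 5, the two probabilities of success total at most

$$1-\mathrm P_n(\Phi)+\mathrm P_{n+1}(\Phi)+2\eta\le1+4\eta .$$

(ii) Under $\mathrm P_n$, the returned policy is independent of $a_n$, so it uses this slot with probability $1/K$. Under $\mathrm P_{n+1}$, it therefore does so with probability at most $1/K+2\eta$. By Lemma 3(ii) and (4.3), a correct policy for $\mathcal D_{n+1}$ must use $a_n$, except on an event of probability at most $\eta$.

(iii) Let $\Phi$ be the event that an action with content $z_n$ at state $x_n$ would satisfy (2.3). This event is determined by $(Y,\Pi_W)$. In $\mathcal D_{n+1}$ that action is optimal with probability at least $1-\eta$, and valid bounds never discard an optimal action. Hence $\mathrm P_{n+1}(\Phi)\le\eta$. Two applications of Lemma 5 give $\mathrm P_{n-1}(\Phi)\le5\eta$.

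Under $\mathrm P_{n-1}$, the slot $a_n$ and the tuple $z_n$ are uniform and independent of each other and of the transcript. The block of $a_n$ is clean except with probability at most $S/(\eta B)\le\eta$. On clean blocks, Lemma 4 with $\sigma=W$ bounds by $\delta\le\eta$ the mean distance between the conditional distribution of the actual content of $a_n$ and the distribution of $z_n$.

Thus the actual action in a uniformly chosen main slot of $\mathcal D_{n-1}$ is discarded with probability at most $7\eta$. The relay slots form a fraction at most $2\eta$ of all slots. ∎

## 6. Comparison of the Algorithms

An algorithm is said to *solve* a problem on a class if it succeeds with probability at least $2/3$ on every process of the class.

**Theorem 3.** Fix $0<\eta\le1/20$, $\alpha\ge0$ and $c\ge15$. Let $H$ be sufficiently large, let $H^{-\alpha}\le\varepsilon\le H/4$, and put $K=\lceil H^c\rceil$. Consider backup algorithms whose replies have at most $K/H^{10}$ bits.

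(i) There is $N=\exp(O(\ln^2H))$ such that every such algorithm that solves the value problem or the policy problem on $\mathcal P(N,K,\eta,1)$ needs more than

$$(1/2-3\eta)\,pN$$

visits in the worst case. Each action in this class has at most two successors.

(ii) There is $N=H^{O(1)}$ such that the same statement holds on $\mathcal P(N,K,1,\lceil H\rceil)$ with $(1/4-3\eta)pN$ visits.

(iii) On both classes, Algorithm R stopped after at most $(1/2+2\eta)pN$ visits is such a backup algorithm, and it solves both problems.

The implied constants depend only on $\eta$, $\alpha$ and $c$.

**Proof:** By (2.2),

$$(H-1)\ln2\le p\le(\alpha+1)H\ln H .$$

In case (i), $\lambda=1-\eta$ and $J=O(\ln H)$. In case (ii), $\lambda\le1/H$ and $J\le\alpha+4$. In both cases $S=O(H^2\ln H)$ and $\Delta=H^{O(1)}$.

Put $B_0=\lceil S^2/\eta^2\rceil$, and let $N$ be the least multiple of $B_0$ that is at least $\Delta^{4J+7}$. Then $N$ has the stated size, and (4.2) holds for large $H$.

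Suppose that an algorithm makes no more than the stated number of visits. Then $B=N\ge B_0$. Also $C\le2pM/H^{10}\le\eta^3M/S^4$, because $pS^4=O(H^9\ln^5H)$. Finally, $n\ge(1-\eta)p-2$ in case (i) and $n\ge(p-3)/2$ in case (ii). In both cases the stated number of visits is at most $(1-3\eta)nN/2$ for large $H$. Hence (5.1) holds, and by Theorem 2 the probability of success is less than $2/3$ on some process.

For (iii), an action is described by $O(s\ln N+\ln K)$ bits, which is less than $K/H^{10}$. Since $\ln N=o(p)$, the probability of success in Theorem 1 tends to one. ∎

By Remark 1, part (i) applies to policy iteration and to modified policy iteration with any number of evaluation steps. It also applies to the transformed algorithms of [19], and to versions of all these that choose each next state adaptively. None of them can guarantee, on these processes, asymptotically fewer backups than Algorithm R.

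A suboptimality test might still make the individual backups cheaper by shrinking the action sets. The next corollary limits this effect.

**Corollary 1.** In either case of Theorem 3, suppose that such a backup algorithm makes no more visits than the lower bound. Suppose also that it applies (2.3) any number of times, with bounds that are computed from its replies and are always valid. Then on some process of the class, the expected fraction of actions ever discarded is at most $9\eta$.

**Proof:** Take the componentwise maximum of all the lower bounds and the componentwise minimum of all the upper bounds. This pair is valid, and it discards every action discarded earlier. Apply Theorem 2(iii). ∎

Theorem 2 also applies when the memory is limited instead of the replies.

**Corollary 2.** Take either class of Theorem 3. Let the $M$ slots be listed in any order, fixed or random, that is independent of their contents. Consider an algorithm that reads this list in repeated passes, has $M/H^{14}$ bits of memory, and computes its output from its final memory. To solve either problem it needs more than $(1/2-3\eta)p$ passes in case (i), and more than $(1/4-3\eta)p$ passes in case (ii).

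**Proof:** Cut the list into $B_0$ consecutive blocks of equal length. Take as the reply the contents of the memory on leaving a block. A pass then consists of $B_0$ visits, and $C\le pB_0M/H^{14}$. Since $pB_0S^4=O(H^{13}\ln^7H)$, condition (5.1) holds for large $H$ if the number of passes does not exceed the stated bound. Apply Theorem 2. ∎

The memory allowed here is at least $NH$ bits. This is far more than is needed to hold a policy together with a value vector of the required accuracy.

## 7. Concluding Remarks

This paper shows that the factor two, familiar from Gauss-Seidel iteration for consistently ordered linear systems, is attainable for discounted semi-Markov decision processes without any structural assumption. The horizon must be long, and the number of states subexponential in it. The paper also shows that this factor is the worst-case limit for algorithms that learn the model through backups with bounded replies. In this sense the comparison proposed in [19] has a definite answer. The Gauss-Seidel algorithm with suitably randomized orderings is asymptotically optimal in the number of backups. Evaluation steps, overrelaxation and suboptimality tests cannot improve its leading constant.

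These are worst-case results. They are compatible with large gains on particular problems, such as those reported in [19] for automobile replacement. They also give no lower bound on the running time of an algorithm that stores the entire model.

Three questions remain open. The sharp constant is proved with quasi-polynomially many states, and for polynomially many states it is only located between $1/4$ and $1/2$. The hard processes have far fewer actions per state than states, and the argument does not extend to $K\ge N$. The best constant for a fixed discount factor is not determined.
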